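# Counting Segments in Graphical Games on Paths: A Short Proof of the Tight Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Best response policies represent all Nash equilibria of a tree-structured graphical game. For 2-action games on paths whose policies contain no rectangle of positive area, Lucca, Irfan, and Ortiz gave a tight upper bound on their size: 3 segments in the first policy and $\lfloor j^2/2\rfloor+2j$ in the $j$-th for $j\ge2$. We give a simpler, self-contained proof. The $j$-th policy splits into at most $2j$ bundles of segments, and over two non-degenerate steps each bundle gains at most one segment. We also cover degenerate players, and we prove tightness with one explicit game in which all interior players have the same payoffs. Finally, an example shows that the related polynomial size bounds claimed for caterpillars do not hold.

## 1 INTRODUCTION

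The TreeNash algorithm of Kearns et al. [2001] computes mixed-strategy Nash equilibria (MSNE) of a 2-action graphical game on a tree by passing messages called best response policies. Its cost is governed by the size of these messages. Elkind et al. [2006] showed that the size is polynomial on paths but can be exponential on trees of pathwidth 2. Lucca et al. [2026, Theorem 1 and Section 4.2] determined the exact worst case on paths, for policies without rectangles. We take this to be their main theorem and reprove both the bound and its tightness.

Their upper bound rests on ten lemmas. These follow segments through the two branches of a hyperbola and count indifference points. Separate inductions for odd and even steps then determine how many segments one line can cross. Their tight examples are generated one player at a time by a sweep-line algorithm.

We count *bundles*, which are families of parallel segments whose ranges do not overlap. On the projective line, a non-degenerate player deletes one arc and applies a homeomorphism. This takes bundles to bundles and cuts at most one segment in each. A bundle can be cut only at every second step, so counting two steps at a time gives a recurrence with no parity cases. No analysis of crossing lines is needed. The argument uses two short lemmas, and a third handles degenerate players. A fixed payoff table replaces the algorithm for tight examples.

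Several ingredients come from earlier work, and we prove them again where needed. Linear fractional indifference functions and event points appear in Elkind et al. [2006, 2007]. Our Lemma 2 is essentially Lemma 6 of Lucca et al. [2026]. Bundles unify two of their observations: at most one segment on a given line is split (their Lemmas 3 and 4), and the descendants of the first player's two pure-strategy segments never overlap (the proof of their Lemma 9). The only outside result we use is that every finite game has an MSNE [Nash, 1951], and we need it only for degenerate players.

Lucca et al. also state polynomial bounds for caterpillars. Section 6 explains why we do not reprove those.

## 2 PRELIMINARIES

Players $V_1,\dots,V_n$ lie on a path and have actions $\{0,1\}$. A player's payoff depends only on its own action and those of its neighbors. We identify a mixed strategy with the probability of action 1.

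Let $\Delta_j$ be the expected payoff of $V_j$ for action 1 minus that for action 0. Then $\Delta_1(w)$ is an affine function of the strategy $w$ of $V_2$. For $1<j<n$, if $V_{j-1}$ plays $u$ and $V_{j+1}$ plays $w$, then
$$\Delta_j(u,w)=(cu+d)w-(au+b),$$
with coefficients depending on $j$. We call such a player *degenerate* if $ad=bc$. A strategy $v$ of $V_j$ is a best response exactly when $\Delta_j=0$, or $v=0$ and $\Delta_j\le0$, or $v=1$ and $\Delta_j\ge0$.

### THE MESSAGES OF TREENASH

**Definition 1** (Best Response Policy [Kearns et al., 2001]). *For $1\le j<n$, the policy $B_j\subseteq[0,1]^2$ is the set of pairs $(w,v)$ such that, when $V_{j+1}$ is fixed at $w$, the game among $V_1,\dots,V_j$ has an MSNE in which $V_j$ plays $v$.*

Each $B_j$ is compact, being a projection of a closed subset of a cube. For $j\ge2$ and $e\in\{0,1\}$, put $Q_j^e=\{u:(e,u)\in B_{j-1}\}$. With $w$ ranging over $[0,1]$, define
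$$
\begin{aligned}
T_j(X)&=\{(w,v): \Delta_j(u,w)=0\text{ for some }u\text{ with }(v,u)\in X\},\\
P_j^0&=\{w:\Delta_j(u,w)\le0\text{ for some }u\in Q_j^0\},\\
P_j^1&=\{w:\Delta_j(u,w)\ge0\text{ for some }u\in Q_j^1\}.
\end{aligned}
$$
The three ways of being a best response give
$$B_j=T_j(B_{j-1})\ \cup\ (P_j^0\times\{0\})\ \cup\ (P_j^1\times\{1\}).\tag{1}$$

**Definition 2** (Segments). *A* segment *is a set $I\times\{t\}$ (horizontal) or $\{t\}\times I$ (vertical) in $[0,1]^2$, where $I$ is a closed interval, possibly a point. Its* span *is $I$ and its* level *is $t$. We write $S_j$ for the number of maximal segments of positive length in $B_j$.*

If $B_j$ is the union of a list of $s$ segments, then $S_j\le s$. Indeed, each maximal segment of positive length contains a listed segment of positive length, and no two contain the same one. Equality holds if all listed segments have positive length and parallel ones are disjoint.

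Like Lucca et al. [2026, Assumption 1], we exclude rectangles.

**Assumption 1.** *No policy $B_j$ contains a rectangle of positive area.*

In particular, $\Delta_1\not\equiv0$. Section 4.1 shows that this condition alone implies Assumption 1 when no player is degenerate.

## 3 PATHS THROUGH A PROJECTIVE LENS

### 3.1 BUNDLES

Suppose $V_j$ is non-degenerate. Then $f(u)=(au+b)/(cu+d)$ is a homeomorphism of the circle $\mathbb R\cup\{\infty\}$, and for real $u,w$ we have $\Delta_j(u,w)=0$ exactly when $w=f(u)$. The complement of $[0,1]$ in this circle is an open arc. Hence so is the *gap*
$$G=\{u: f(u)\notin[0,1]\}.$$
The operation $T_j$ deletes the points $(v,u)$ with $u\in G$ and applies the injective map $(v,u)\mapsto(f(u),v)$ to the rest.

**Definition 3** (Bundle). *A* bundle *is a finite, possibly empty, family of segments, all horizontal or all vertical, whose spans have pairwise disjoint interiors. Their levels may differ.*

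**Lemma 1.** *If $V_j$ is non-degenerate, then $T_j$ takes a horizontal bundle to a vertical bundle with no more members, and a vertical bundle to a horizontal bundle with at most one more member.*

*Proof.* A horizontal segment $I\times\{t\}$ either disappears or becomes $\{f(t)\}\times I$, which has the same span.

A vertical segment $\{t\}\times I$ becomes $f(I\setminus G)\times\{t\}$. Since $G$ is an open arc, $I\setminus G$ is empty or a closed interval, unless $G$ lies in the interior of $I$. In that case it consists of two closed intervals. The spans have disjoint interiors, so this happens for at most one member. The homeomorphism $f$ takes the remaining pieces to closed intervals in $[0,1]$ with disjoint interiors. ∎

### 3.2 PURE STRATEGIES

Let $\pi_j$ be the total number of connected components of $P_j^0$ and $P_j^1$.

**Lemma 2.** *For every $j\ge2$, we have $\pi_j\le3$. If $Q_j^0$ and $Q_j^1$ are single points, or if $c=0$, then $\pi_j\le2$.*

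*Proof.* Since $\Delta_j$ is affine in $u$, only the smallest and largest elements of $Q_j^e$ matter in the definition of $P_j^e$. Each contributes either nothing or a closed interval containing 0 or 1. So $P_j^e$ has at most two components, and at most one if $Q_j^e$ is a point.

Suppose $P_j^1$ has two components, and pick $w_0$ between them. The two extreme elements $u,u'$ of $Q_j^1$ can be named so that
$$\Delta_j(u,0)\ge0>\Delta_j(u,w_0),\qquad \Delta_j(u',w_0)<0\le\Delta_j(u',1).$$
The slopes $cu+d$ and $cu'+d$ thus have opposite signs. Hence $c\ne0$, and $p=-d/c$ lies between $u$ and $u'$. The function $\Delta_j(p,\cdot)$ is constant. It is also a convex combination of $\Delta_j(u,\cdot)$ and $\Delta_j(u',\cdot)$, so evaluating at $w_0$ shows that it is negative.

By symmetry, if $P_j^0$ has two components, then $c\ne0$ and the same constant is positive. The two events cannot both occur. ∎

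## 4 GRAPHICAL GAMES ON PATHS: THE EXACT WORST CASE

Put $N_1=3$ and, for $j\ge2$,
$$N_j=\left\lfloor \frac{j^2}{2}\right\rfloor+2j=\frac12j^2+\frac52j-\left\lfloor\frac{j+1}{2}\right\rfloor .$$
Equivalently, $N_2=6$ and $N_j=N_{j-1}+j+2-(j\bmod 2)$ for $j\ge3$.

**Theorem 1** (Lucca et al. [2026]). *Every 2-action graphical game on an $n$-node path that satisfies Assumption 1 has $S_j\le N_j$ for all $1\le j<n$. For every $n$, some such game attains all of these bounds.*

### 4.1 COUNTING TWO STEPS AT A TIME

*Proof of the upper bound when no player is degenerate.* We write each $B_j$ as a union of at most $2j$ bundles and let $s_j$ be their total number of members. Thus $S_j\le s_j$.

The policy $B_1$ consists of two bundles. The horizontal one has the nonempty sets among $\{\Delta_1\le0\}\times\{0\}$ and $\{\Delta_1\ge0\}\times\{1\}$ as its members. The vertical one has the member $\{v^*\}\times[0,1]$ if $\Delta_1$ has a root $v^*\in[0,1]$, and is empty otherwise. So $s_1\le3$.

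If $v^*\in\{0,1\}$, one horizontal member is a point of the vertical member, and we drop it to get $s_1=2$. In all other cases $Q_2^0$ and $Q_2^1$ are single points. Either way, Lemma 2 gives
$$s_1+\pi_2\le5.$$

Following (1), we obtain $B_j$ by applying Lemma 1 to each bundle of $B_{j-1}$ and adding two horizontal bundles, made of the components of $P_j^0\times\{0\}$ and of $P_j^1\times\{1\}$.

Now pass from $B_j$ to $B_{j+2}$. Each bundle of $B_j$ turns from vertical to horizontal exactly once, so it gains at most one member. The bundles added in $B_{j+1}$ are horizontal, so they gain nothing in the next step. Therefore
$$s_{j+2}\le s_j+2j+\pi_{j+1}+\pi_{j+2}\le s_j+2j+6.\tag{2}$$

Since $B_1$ has one vertical bundle, $s_2\le s_1+1+\pi_2\le6=N_2$. The first inequality of (2) gives $s_3\le5+2+3=10=N_3$. Finally, $N_{j+2}=N_j+2j+6$ for $j\ge2$, so $s_j\le N_j$ for all $j$ by induction. ∎

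### 4.2 DEGENERATE PLAYERS

A degenerate player leaves so few segments that we can restart the count.

**Lemma 3.** *Under Assumption 1, if $V_m$ is degenerate ($2\le m<n$), then $B_m$ is a union of at most $m+1$ horizontal segments and at most one vertical segment.*

*Proof.* We use event points as in Elkind et al. [2006]. Let $E_1=\{0,1\}$, and let $E_2$ consist of 0, 1, and any root of $\Delta_1$ in $[0,1]$. For $j\ge2$, let $E_{j+1}$ consist of 0, 1, and the roots in $[0,1]$ of the nonconstant functions $\Delta_j(u,\cdot)$ with $u\in E_{j-1}$. Then $|E_j|\le j+1$.

We claim that $B_j$ is a union of products $I\times J$ of closed intervals, with the endpoints of $I$ in $E_{j+1}$ and those of $J$ in $E_j$. This is clear for $j=1$. For the induction step, take such a product $J\times[u_1,u_2]$ in $B_{j-1}$. Whether $\Delta_j(u,w)$ is zero, nonpositive, or nonnegative for some $u\in[u_1,u_2]$ depends only on the signs of $\Delta_j(u_1,w)$ and $\Delta_j(u_2,w)$. These signs are constant between consecutive points of $E_{j+1}$, so the claim follows from (1).

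Call $\{w:(w,v)\in B_m\}$ the *row* at $v$. By the claim and Assumption 1, a row at $v\notin E_m$ contains no interval of positive length.

Since $ad=bc$, we can factor $\Delta_m(u,w)=g(u)h(w)$ with $g,h$ affine. By Nash's theorem, every $v$ has at least one $u$ with $(v,u)\in B_{m-1}$. Each such $u$ contributes to the row at $v$ one of the following subsets of $[0,1]$:
$$Z=\{h=0\},\qquad \{h\le0\},\qquad\{h\ge0\},\qquad[0,1].$$
Only the first and last are possible when $0<v<1$. This list is closed under unions, so every row is a closed interval, possibly empty, that contains $Z$. A row at $v\notin E_m$ cannot be $[0,1]$. It therefore equals $Z$, and $Z$ has at most one point. Thus $B_m$ is the union of $Z\times[0,1]$ and at most one horizontal segment at each level in $E_m$. ∎

*Proof of the upper bound in general.* At non-degenerate players, proceed as in Section 4.1. At a degenerate $V_m$, make each segment from Lemma 3 a bundle of its own. There are at most $m+2\le2m$ bundles, and $s_m\le m+2\le N_m$. At most one bundle is vertical, so if $V_{m+1}$ is non-degenerate, then $s_{m+1}\le(m+2)+1+3\le N_{m+1}$.

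This proves $s_j\le N_j$ whenever $V_j$ or $V_{j-1}$ is degenerate. For all other $j$, the base cases and induction step of Section 4.1 apply unchanged. ∎

### 4.3 A TIGHT EXAMPLE

*Proof of tightness.* Take
$$\Delta_1(w)=1-6w,\qquad \Delta_j(u,w)=(12u-4)w-(8u-3)\quad(1<j<n).$$
To realize these functions, pay 0 for action 0, and pay the value of $\Delta_j$ at the neighbors' actions for action 1. The payoffs of $V_n$ are arbitrary. No player is degenerate, so Assumption 1 holds. Every interior player has
$$f(u)=\frac{8u-3}{12u-4},\qquad G=\left(\tfrac14,\tfrac38\right).$$
Let $J=[\frac16,\frac12]$ and $K=[0,\frac16]\cup[\frac12,1]$. Direct evaluation gives
$$f(K)=\left[\tfrac34,\tfrac56\right]\cup\left[\tfrac12,\tfrac58\right]\subset K\cap(0,1),\qquad f\left(\left[\tfrac38,\tfrac12\right]\right)=\left[0,\tfrac12\right]\supset J.\tag{3}$$
We check that the count in Section 4.1 is exact.

*Every possible cut occurs.* Call a bundle *good* if its members have positive length, their levels lie in $K$, and one span contains $J$. Both bundles of $B_1$ are good. By (3), a good horizontal bundle becomes a good vertical bundle of the same size.

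In a good vertical bundle, $G$ cuts the span containing $J$ into two pieces of positive length. By (3), the image of the upper piece again contains $J$. The other spans lie in $K$ and survive whole. So the result is a good horizontal bundle with exactly one more member.

*Every possible pure-strategy segment occurs.* We show by induction that $P_j^0$ and $P_j^1$ both contain $[0,\frac58]$, and that $P_j^0=[0,\frac58]\cup[\frac34,1]$ for $j\ge3$. We use
$$\Delta_j(0,w)=3-4w,\qquad\Delta_j(\tfrac16,w)=\tfrac53-2w,\qquad\Delta_j(1,w)=8w-5.$$

- For $j=2$, we have $Q_2^0=\{1\}$ and $Q_2^1=\{0\}$. So $P_2^0=[0,\frac58]$ and $P_2^1=[0,\frac34]$.
- For $j\ge3$, we have $0\in P_{j-1}^0\cap P_{j-1}^1$. So $0,1\in Q_j^0$, which gives the stated formula for $P_j^0$.
- For $j=3$, we have $(1,\frac16)\in B_2$, because $(\frac16,\frac14)\in B_1$ and $f(\frac14)=1$. So $\frac16\in Q_3^1$ and $P_3^1\supseteq[0,\frac56]$.
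- For $j\ge4$, we have $1\in P_{j-1}^0$. So $0\in Q_j^1$ and $P_j^1\supseteq[0,\frac34]$.

Together with Lemma 2, this shows that each $P_j^1$ is an interval, that $\pi_2=2$, and that $\pi_j=3$ for $j\ge3$. All added bundles are good, so $B_j$ consists of exactly $2j$ good bundles. Hence $s_1=3$, $s_2=6$, $s_3=10$, and $s_{j+2}=s_j+2j+6$ for $j\ge2$. That is, $s_j=N_j$.

*No segments merge.* Parallel members are disjoint in $B_1$, and the injectivity of $T_j$ preserves disjointness. Every vertical member has its level in $(0,1)$, by inspection for $B_1$ and by (3) afterwards. Its horizontal images therefore miss the added members, which have levels 0 and 1. So parallel members are disjoint in every $B_j$, and $S_j=s_j=N_j$. ∎

Summing over $j$ gives a total message size of $O(n^3)$, the estimate behind the cubic running time of TreeNash on paths [Elkind et al., 2006, Lucca et al., 2026].

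## 5 THE POLYMATRIX CASE

In a polymatrix game, each payoff is a sum of terms indexed by the player's neighbors. On a path this makes $c=0$ for every interior player, and we recover Theorem 3 of Lucca et al. [2026].

**Corollary 1.** *A 2-action polymatrix game on a path that satisfies Assumption 1 has $S_j\le2j+1$.*

*Proof.* We have $s_1\le3$. If $V_j$ is non-degenerate, then $f$ is affine, so $\infty\in G$ and no span is cut in two. Lemma 2 then gives $s_j\le s_{j-1}+2$. If $V_j$ is degenerate, Lemma 3 gives $s_j\le j+2$. ∎

## 6 CATERPILLAR GAMES: A COUNTEREXAMPLE

A *simple caterpillar* is a path $V_1,\dots,V_n$, called the spine, with one leaf $U_j$ attached to each $V_j$. We root it at $V_n$ and define $B_j$ as before, with $U_1,\dots,U_j$ included in the subgame.

Lucca et al. [2026, Section 7 and Appendix G] claim that $B_j$ has $O(j^2)$ segments in the *generic* case, in which no two messages received by a player have a vertical segment at the same level. However, leaves can move the two halves of a cut segment independently, so that their spans overlap and both can be cut again. The following example does this with the classical baker's map.

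**Proposition 1.** *For every $k\ge0$, there is a generic 2-action polymatrix game on a simple caterpillar with $n=2k+2$ spine nodes in which no policy contains a rectangle of positive area and $B_{2k+1}$ contains $2^k$ distinct horizontal segments of length 1.*

*Proof.* Write $x_j$ and $y_j$ for the strategies of $V_j$ and $U_j$. Give $U_j$ the payoff difference $x_j-\theta_j$, with $\theta_j\in(\frac13,\frac23)$ chosen below. For $j<n$, let
$$
\Delta_j=\begin{cases}
x_2-y_1,& j=1,\\
3x_{j+1}-x_{j-1}-2y_j,& j\text{ even},\\
x_{j+1}-3x_{j-1}+2y_j,& j\ge3\text{ odd}.
\end{cases}
$$
These functions are affine, so polymatrix payoffs realize them. The polymatrix payoffs of $V_n$ are arbitrary.

If $x_j\notin\{0,\theta_j,1\}$, the best response conditions force $y_j\in\{0,1\}$ and $\Delta_j=0$. By induction, each $B_j$ therefore lies in finitely many axis-parallel lines. Since $B_j$ does not depend on $\theta_{j+1}$, we can choose the thresholds in order so that $\theta_{j+1}$ avoids the levels of the vertical lines. The game is then generic.

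At $x_1=\theta_1$, the leaf $U_1$ may play $y_1=x_2$. So $B_1\supseteq[0,1]\times\{\theta_1\}$. Now suppose that $j$ is even and $B_{j-1}\supseteq[0,1]\times\{t\}$. For $e\in\{0,1\}$ and $w\in[0,1]$, set
$$(x_{j-1},x_j,x_{j+1},x_{j+2})=\left(t,\ \frac{w+2e}{3},\ \frac{t+2e}{3},\ w\right),\qquad y_j=y_{j+1}=e.$$
Then $\Delta_j=\Delta_{j+1}=0$. Both leaves play best responses, because $x_j,x_{j+1}\le\frac13$ when $e=0$ and $x_j,x_{j+1}\ge\frac23$ when $e=1$. Hence
$$B_{j+1}\supseteq[0,1]\times\left\{\frac t3,\ \frac{t+2}{3}\right\}.$$
The two maps applied to $t$ are injective and have disjoint ranges on $[0,1]$. So the number of segments obtained doubles every two steps. ∎

This contradicts Lemma 11 of Lucca et al. [2026]. It also rules out the running times in their Theorems 7 and 8 for the algorithm they describe, which lists the segments of each message. It does not rule out other polynomial-time algorithms for caterpillars.

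## 7 CONCLUSION

For 2-action games on paths without rectangles, the tight bound comes from the recurrence $s_{j+2}\le s_j+2j+6$. The term $2j$ allows one cut per bundle, and the term 6 allows three pure-strategy segments per step. A single repeated payoff table attains the bound. On caterpillars, explicit policies can be exponentially large, so a polynomial-time algorithm there would have to prune or compress them.
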